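\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\lt}{\lambda_{\rm tree}}
\newcommand{\lc}{\lambda_{\rm count}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The gain from knowing a Yule tree]{The largest gain from knowing a Yule tree is logarithmic in the number of states under reversible models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The state at the root of a Yule tree can be estimated from the number of leaves in each state, or from the leaf states together with the tree and its branch lengths. Each kind of data has a critical speciation rate, above which it stays informative for all time. Mossel and Steel showed that the two critical rates coincide for the 2-state symmetric model. We determine how far apart they can be. Over all irreducible, reversible, continuous-time models with at most $r$ states, the supremum of their ratio is $(1+o(1))(\log r)/(2c_*)$ as $r\to\infty$, where $c_*\approx 2.54$ is defined by an explicit equation involving a Bessel function. We also find the tree-based critical rate, to first order, for large random lifts of a fixed irreducible, reversible, finite-range chain over a free group. It is $c_*h/\log r$, where $h$ is the entropy rate of that chain. The proofs use a capped Derrida--Retaux recursion, a local form of parsimony, and Brownian motion in the hyperbolic plane.
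\end{abstract}

\maketitle

\section{Introduction}

Suppose that a character evolves by a known Markov process along a Yule tree with speciation rate $\lambda$, and that after a long time we wish to infer its state at the root. One approach uses only the number of leaves in each state, as majority rule does. Another uses the leaf states together with the tree and its branch lengths. Let $\lc$ and $\lt$ be the speciation rates above which these two kinds of data remain informative. We call $\lc/\lt$ the {\em gain} from knowing the tree. If the states are geographical locations, for instance, the gain compares a pathogen's phylogeny with case counts as evidence about where an outbreak began.

For the 2-state symmetric model with substitution rate $m$, Mossel and Steel \cite{ms} proved that majority rule succeeds when $\lambda>4m$. No method succeeds when $\lambda<4m$ \cite{gs}, so the gain is $1$. For a general reversible model with spectral gap $\gamma$, we have $\lc=2\gamma$; this is the Yule version of results in \cite{ks,mp}. Much less is known about $\lt$. On regular trees, knowing the tree can lower the threshold \cite{mo}. It does so for symmetric models with five or more states \cite{sly}, though not for the ferromagnetic model with four \cite{oa}. However, a symmetric model has gain at most $2$ on Yule trees, since each lineage resamples its state at rate $\gamma$. For other reversible models, entropy contraction \cite{fk,gp} and the log-Sobolev estimate of \cite{ds} bound the gain by $O(\log(1/\pi_{\min}))$, where $\pi_{\min}$ is the smallest equilibrium frequency. That bound can be arbitrarily large for a fixed number of states.

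In this paper, we show that the largest gain over all irreducible reversible models with at most $r$ states is
$$(1+o(1))\,\frac{\log r}{2c_*}\qquad\mbox{as } r\to\infty .$$
No condition is placed on the equilibrium frequencies. Here $c_*$ is the infimum of those $c>0$ for which
\begin{equation}\label{cstar}
p\int_0^c e^{(1-2p)u}\sum_{j\ge0}\frac{(-p(1-p)u^2)^j}{j!\,(j+1)!}\,du=1
\end{equation}
has a solution $p\in(0,1)$. Numerical integration gives $c_*\approx2.54$; the proofs do not use this value.

A logarithmic gain is typical of sparse random models. For the random lifts defined in Section~\ref{slift}, we prove that $\lt\sim c_*h/\log r$, where $h$ is the entropy rate, while $\lc$ stays bounded away from zero. For example, let the state jump at rate $1$ along a random $d$-regular graph on $r$ vertices, built from $d/2\ge2$ uniform permutations. Then, in probability as $r\to\infty$ with $d$ fixed:
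$$\lc\to2\Big(1-\frac{2\sqrt{d-1}}{d}\Big),\qquad \lt\cdot\log r\to c_*\,\frac{d-2}{d}\log(d-1).$$
Thus the counts are governed by the relaxation time $1/\gamma$, and the full data by the entropic time $(\log r)/h$ familiar from the study of mixing \cite{bl}. These results are Theorems~\ref{thmlift} and~\ref{thmmain}. Time tends to infinity first and $r$ second, so they do not give the threshold for any particular small alphabet.

Several ingredients come from earlier work. The recursion behind $c_*$ is that of Derrida and Retaux \cite{dr}, who also considered a ceiling on its values as a numerical cut-off. Its Yule tree form, without the ceiling, is due to Hu, Mallein and Pain \cite{hmp}. Lemma~\ref{speed} is a distributional version of Ledrappier's inequality between entropy and the bottom of the spectrum \cite{le}. Lemma~\ref{stable} is in the spirit of robust reconstruction \cite{jm}, but has to hold uniformly over models. Lemma~\ref{liftspeed} adapts the method of Bordenave and Lacoin \cite{bl}, and our parsimony weights are the Green metric studied in \cite{bhm}. The extremal models are discrete versions of the random hyperbolic surfaces of Hide and Magee \cite{hm}.

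\subsection{Preliminaries}

A {\em model} is an irreducible rate matrix $Q$ on a finite set with at least two states, reversible with respect to a distribution $\pi$. Write $P_t=e^{tQ}$ and $\pi(f)=\sum_x\pi(x)f(x)$, and take norms in $L^p(\pi)$. A {\em density} is a function $f\ge0$ with $\pi(f)=1$. The Dirichlet form
$$\cE(f,g)=-\pi(g\,Qf)=\frac12\sum_{x,y}\pi(x)Q(x,y)(f(x)-f(y))(g(x)-g(y))$$
satisfies $\cE(f,f)\ge\gamma(\pi(f^2)-\pi(f)^2)$, where $\gamma$ is the smallest nonzero eigenvalue of $-Q$. Throughout, there are at most $r$ states, and $L=\log r$.

The Yule tree starts from one lineage, whose state $X$ has law $\pi$. Descendants lie {\em below} their ancestors, and {\em depth} is time from the root. Let $Y_t$ consist of the tree up to depth $t$, with its branch lengths and leaf states. Put
$$f_t(x)=\frac{\PP[X=x\,|\,Y_t]}{\pi(x)},\qquad D_t=\EE\|f_t-1\|_1 .$$
By the Markov property, $D_t$ is non-increasing in $t$. It is non-decreasing in $\lambda$, because a slower Yule tree is obtained by deleting one child at randomly chosen branch points. We define $\lt=\inf\{\lambda:\lim_tD_t>0\}$. We define $\lc$ in the same way, with $Y_t$ replaced by the vector of leaf counts.

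\section{Second moment calculation for the leaf counts}

We start with the benchmark. The result is classical for regular trees \cite{ks,mp}, and we include a proof for Yule trees.

\begin{proposition}\label{count}
Every model has $\lc=2\gamma$.
\end{proposition}

\begin{proof}
Let $Q\phi=-\alpha\phi$ with $\alpha>0$, and let $S_t$ be the sum of $\phi$ over the leaf states. Write $X_s$ for the chain along one lineage. Sorting pairs of leaves by the depth of their most recent common ancestor gives, from any initial state:
\begin{equation}\label{second}
\EE[S_t^2]=e^{\lambda t}\Big(\EE[\phi(X_t)^2]+2\lambda\int_0^te^{(\lambda-2\alpha)(t-s)}\,\EE[\phi(X_s)^2]\,ds\Big).
\end{equation}
If $\lambda>2\gamma$, take $\alpha=\gamma$. From state $x$, the variable $e^{-(\lambda-\gamma)t}S_t$ has mean $\phi(x)$ and bounded second moment. As in \cite{ms}, Cauchy--Schwarz keeps its laws from $x$ and from $y$ a positive total variation distance apart whenever $\phi(x)\ne\phi(y)$.

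Now let $\lambda<2\gamma$. Run two chains on the same tree from different root states, independently until they meet and together afterwards. Then $\phi(x)-\phi(x')$ is an eigenfunction of the coupled chain, and its mean square tends to zero. Applying (\ref{second}) to each such function shows that the two count vectors differ by $o(e^{\lambda t/2})$ in probability.

Fix $s_0$ with $P_{s_0}(x,\cdot)\ge\pi/2$ for all $x$. Consider the lineages on which the chains agree at depth $t-s_0$ and which do not split again. Independently with probability $1/2$, each of them ends in a fresh sample from $\pi$, shared by both chains. The number $N$ of fresh samples has order $e^{\lambda t}$ in probability. Given everything else, the two count vectors are translates of one multinomial $(N,\pi)$ vector. The shifts differ by a vector of size $o(\sqrt N)$ with sum zero, so the local limit theorem shows that the total variation distance tends to zero.
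\end{proof}

\section{A capped recursion}\label{srec}

Given nonnegative inputs at the leaves of a finite tree, the {\em $\theta$-recursion} passes values towards the root as follows. Along an edge, the value decreases at speed $1/\theta$ until it reaches $0$. At a branch point, the two arriving values are added, and the sum is capped at $\theta$. All values are non-decreasing in the inputs and in $\theta$. We call the case $\theta=1$ the {\em plain} recursion. It will describe information, measured in units of $\log r$.

On a Yule tree of rate $c$, let $V_T$ be the plain root value when all inputs at depth $T$ equal $1$. This decreases to a limit $V$ as $T\to\infty$. The corresponding limits $V(q)$ at the other points $q$ obey the recursion, and those at a fixed depth are independent copies of $V$, given the tree above them. Shortening edges increases values, so $v(c):=\EE[V]$ is non-decreasing.

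\begin{lemma}\label{const}
We have $1\le c_*<\infty$. Moreover, $v(c)=0$ for $c<c_*$, and $v(c)>0$ for $c>c_*$. The law of $V$ has no atom except at $0$.
\end{lemma}

\begin{proof}
The variable $\xi=cV$ solves the distributional equation
\begin{equation}\label{rde}
\xi\stackrel{d}{=}\big(\min(c,\xi'+\xi'')-E\big)_+,
\end{equation}
where $\xi',\xi''$ are copies of $\xi$, $E$ is exponential with mean $1$, and all three are independent. This gives the claim about atoms. Iterating (\ref{rde}) shows that every solution is stochastically dominated by $cV$. Hence $v(c)>0$ exactly when there is a nonzero solution.

Integrating over $E$, we find that a distribution function $F$ solves (\ref{rde}) if and only if it is continuous on $[0,c]$ and
\begin{equation}\label{ode}
F'=F-F^{*2}\mbox{ on }(0,c),\qquad F(c)=1,
\end{equation}
where $F^{*2}$ is the distribution function of $\xi'+\xi''$. A nonzero solution has $p=F(0)\in(0,1)$. In terms of $g=F'$, the differential equation reads:
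$$g(u)=p(1-p)+\int_0^u\big((1-2p)g-g*g\big).$$
This Volterra equation has a unique continuous solution. Put $b=p(1-p)$ and $g(u)=e^{(1-2p)u}z(u)$. Then $z'=-z*z$ and $z(0)=b$, and the Catalan recurrence gives:
$$z(u)=b\sum_{j\ge0}\frac{(-bu^2)^j}{j!\,(j+1)!}=\frac{\sqrt b}{u}\,J_1(2\sqrt b\,u).$$
The condition $F(c)=1$ is now (\ref{cstar}). Thus $v(c)>0$ implies $c\ge c_*$.

Conversely, fix $p\in(0,1)$, and define $g$ and $F(u)=p+\int_0^ug$ by these formulas. Let $u_0$ be the first positive zero of $g$. Then $0=F(u_0)-F^{*2}(u_0)>F(u_0)-F(u_0)^2$, so $F(u_0)>1$. Therefore $F$ increases until it first reaches $1$, at some $c_p<u_0$, and it gives a nonzero solution for $c=c_p$. Since $c_*=\inf_pc_p$, we obtain $v(c)>0$ for $c>c_*$. Finally, (\ref{ode}) gives $g\le1-p$ on $(0,c_p)$, so $c_p\ge1$.
\end{proof}

Our estimator will make occasional mistakes, so we need a form of the recursion that can spare any one input. Fix $\theta>1$, depths $R,T$ and an integer $J$. A {\em block} is a tree of depth $R+T$ with inputs in the grid $\{0,1/J,\dots,1\}$. Its {\em output} $\Psi$ is defined in three steps.
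\begin{enumerate}
\item Let $V^{(i)}$ be the plain recursion with input $i$ replaced by $0$. At each point $q$ of depth $R$, put $W(q)=\min_iV^{(i)}(q)$.
\item Let $U$ be the $\theta$-recursion started from the values $W(q)$. A branch point above depth $R$ is an {\em anchor} if the two values of $U$ arriving there sum to more than $\theta$.
\item Let $U^\circ$ be the $\theta$-recursion with inputs $0$ at depth $R$ and with the value $\theta$ imposed at the anchors. Then $\Psi$ is the largest grid point not exceeding the root value of $U^\circ$.
\end{enumerate}
Notice that $\Psi$ is non-decreasing in the inputs.

\begin{lemma}\label{block}
Let $\theta>1$, and let $c>c_*$ be a continuity point of $v$. There are $R$, $T>\theta^2$, $J$, $\delta>0$, and a law $\mu$ on the grid with $\mu(0,1]>0$, such that a Yule block of rate $c$ with independent inputs from $\mu$ satisfies
$$\PP[\Psi\ge u]\ge\mu[u,1]+\delta\quad\mbox{for every grid point }u>0.$$
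\end{lemma}

\begin{proof}
We first show that no single distant input matters. Use the inputs $V(q)$ at depth $T$, and let $V_T^-\le V$ be the smallest plain root value obtained by replacing one of them by $0$. This is non-decreasing in $T$. Cut the infinite tree at the points of an independent Poisson process of rate $\kappa<c$. With probability $1-\kappa/c$ the root still has infinite lines of descent, and these then form a Yule tree of rate $c-\kappa$. If a cut falls on the path to the minimizing input, the value of the remaining tree is at most $V_T^-$. Hence:
$$(1-\kappa/c)\,v(c-\kappa)\le\EE[V_T^-]+e^{-\kappa T}.$$
Letting $T\to\infty$ and then $\kappa\to0$ shows that $V_T^-\uparrow V$ almost surely.

Next fix $R>\theta^2/(\theta-1)$, so that $R>4$, and consider the ideal case in which $W(q)=V(q)$. We claim that $U^\circ\ge V$ at the root. We have $U\ge V$ everywhere. Moving up a path on which $V>0$ and which contains no anchor, $U-V$ grows at speed $1-1/\theta$ and does not fall at branch points. Since $U\le\theta$, every path from the root on which $V>0$ meets an anchor before depth $R$. Stop these paths at their first anchors. Comparing the two recursions on the resulting subtree proves the claim.

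Moreover, with positive probability the root has $V=0$ and $U^\circ\ge1$. To see this, take a small $\zeta>0$ and an integer $K>\theta/\zeta$. Suppose that there are $K$ lineages at depth $\zeta$, that none of them splits before depth $1+\zeta$, and that each has at least $K$ descendants with $V\ge2\zeta$ at depth $1+2\zeta$. The unbranched stretches force $V=0$ at the root. Each of the $K$ lineages has an anchor above depth $1+2\zeta$, since otherwise $U$ would reach $K\zeta>\theta$. So each has $U^\circ\ge\theta-(1+\zeta)/\theta\ge2\zeta$ at depth $\zeta$, and the root has $U^\circ\ge\min(\theta-\zeta,K\zeta)\ge1$.

Consequently, for some $\delta>0$, the ideal root value satisfies $\PP[U^\circ\ge u]\ge\PP[V\ge u]+3\delta$ for all $u\in(0,1]$. Let $\mu$ be the law of $V$ rounded up to the grid. For large $J$, we have $\mu[u,1]\le\PP[V\ge u]+\delta$ at all positive grid points. Realize the inputs by rounding up the values $V(q)$ at depth $R+T$. Anchors are defined by finitely many strict inequalities, so the first paragraph shows that, for large $T$, all the ideal anchors are anchors of the block with probability at least $1-\delta$. The lemma follows.
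\end{proof}

\section{A lower bound on $\lt$}

For a density $f$, let $M(f,u)=\pi(f\,1\{f>r^u\})$. We say that a sequence of models, with $r\to\infty$, {\em forgets at speed} $h=h_r$ if, for all fixed $u\ge0$ and $s,\eps>0$,
\begin{equation}\label{forget}
M\big(P_{sL/h}f,\,(u-s)_++\eps\big)\le M(f,u)+o(1),
\end{equation}
uniformly over densities $f$.

\begin{lemma}\label{speed}
Every sequence of models forgets at speed $4\gamma$.
\end{lemma}

\begin{proof}
Let $\eta=L^{-1/2}$ and $\psi(y)=1/(1+e^{-\eta y})$. Then $|\psi''|\le\eta\psi'$ and $\psi'(y)\le\eta e^{\eta y}$. Let $\beta=\beta(t)$ decrease at the constant rate $b=4\gamma(1-\eta)/(1+\eta)^2$, and put $\varphi=P_tf$ and $\Phi(t)=\pi(\varphi\,\psi(\log\varphi-\beta))$. With $\chi=\psi+\psi'$, we have, for $t>0$:
$$\Phi'(t)=-\cE\big(\varphi,\chi(\log\varphi-\beta)\big)+b\,\pi\big(\varphi\,\psi'(\log\varphi-\beta)\big).$$
Define $K(a)=\int_{-\infty}^{\log a}e^{y/2}\sqrt{\psi'(y-\beta)}\,dy$. Since $\chi'\ge(1-\eta)\psi'$, Cauchy--Schwarz gives:
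$$(a-a')\big(\chi(\log a-\beta)-\chi(\log a'-\beta)\big)\ge(1-\eta)\big(K(a)-K(a')\big)^2 .$$
The Dirichlet form above is therefore at least $(1-\eta)\gamma\,[\pi(K(\varphi)^2)-\pi(K(\varphi))^2]$. The integrand defining $K$ has logarithmic derivative between $(1-\eta)/2$ and $(1+\eta)/2$, so:
$$\frac2{1+\eta}\le\frac{K(a)}{\sqrt{a\,\psi'(\log a-\beta)}}\le\frac2{1-\eta}.$$
By the lower bound, the term $\pi(K(\varphi)^2)$ absorbs the second term of $\Phi'$. By the upper bound and $\pi(\varphi^{(1+\eta)/2})\le1$, we have $\pi(K(\varphi))^2\le4\eta e^{-\eta\beta}/(1-\eta)^2$. Thus:
$$\Phi'(t)\le\frac{4\gamma\eta}{1-\eta}\,e^{-\eta\beta(t)}.$$
Put $t_1=sL/(4\gamma)$, and choose $\beta(t_1)=((u-s)_++\eps/2)L$. Then $\Phi(t_1)\le\Phi(0)+O(\sqrt L\,e^{-\eps\sqrt L/2})$. For large $r$ we have $\beta(0)\ge(u+\eps/4)L$, so $\Phi(0)\le M(f,u)+o(1)$. Finally, $\Phi(t_1)\ge(1-o(1))\,M(P_{t_1}f,(u-s)_++\eps)$.
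\end{proof}

Eqn.~(\ref{forget}) will make $D_t$ small. The next lemma takes it to zero, however rare some of the states may be.

\begin{lemma}\label{stable}
For every $C$ there are $\delta>0$ and $r_0$ with the following property. If $r\ge r_0$, $\lambda\le C\gamma/L$, and $D_t\le\delta$ for some $t$, then $D_t\to0$.
\end{lemma}

\begin{proof}
Rescale time so that $\gamma=1$. Choose $K$ with $4e^{2C-K}\le1/4$. Put $\eta=K/L\le1/2$, $\tau=2L$ and $w(x)=\pi(x)^{-\eta}\ge1$. H\"older's inequality gives $\pi(w)\le\|w\|_2\le r^\eta=e^K$. Let
$$a(x)=\EE|f_t(x)-1|\le2,\qquad A_t=\pi(wa).$$
Then $D_t\le A_t\le e^K\sqrt{2D_t}$, so it suffices to show that $A_{t+\tau}\le A_t/2$ whenever $A_t$ is small.

Suppose that the tree has $N$ lineages at depth $\tau$, with states $X_1,\dots,X_N$. Let $f^i=1+g^i$ be the posterior density of $X_i$ given the data on its own subtree, grown for a further time $t$. Let $\EE^0$ refer to the measure under which these $N$ data sets are independent copies of $Y_t$. Relative to that measure, the data have likelihood $\Lambda(x)=\EE_x\prod_if^i(X_i)$ given $X=x$, where $\EE_x$ averages over the $X_i$. With $B(x)=\EE^0|\Lambda(x)-1|$, the triangle inequality gives:
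$$A_{t+\tau}\le\pi(wB)+\pi(w)\pi(B)\le2e^K\pi(wB).$$
Now $\prod_if^i=1+\sum_ig^i+\sum_{i<j}g^ig^j\prod_{l>j}f^l$, and $\EE^0f^l(y)=1$ for every $y$. Hence:
\begin{equation}\label{B}
B(x)\le e^{2C}\,\EE|P_\tau(f_t-1)(x)|+\EE\sum_{i<j}\EE_x[a(X_i)a(X_j)].
\end{equation}

For the first term, put $b(y,x)=|P_\tau(y,x)-\pi(x)|\le e^{-\tau}\sqrt{\pi(x)/\pi(y)}$. Applying this bound to the factor $b^{2\eta}$ only, we get:
$$\sum_xb(y,x)w(x)\le e^{-2\eta\tau}w(y)\sum_xb(y,x)^{1-2\eta}\le2r^{2\eta}e^{-2\eta\tau}w(y)=2e^{-2K}w(y).$$
Since $\pi(f_t-1)=0$, reversibility now gives $\pi(w\,\EE|P_\tau(f_t-1)|)\le2e^{-2K}A_t$.

For the second term, a pair whose most recent common ancestor has depth $\tau-u$ contributes $\pi((P_{\tau-u}w)(P_ua)^2)$ to $\pi(wB)$. By Jensen's inequality and reversibility, for every $s$:
$$P_sw(y)\le\Big(\sum_x\frac{P_s(y,x)}{\pi(x)}\Big)^\eta=\Big(\sum_x\frac{P_s(x,y)}{\pi(y)}\Big)^\eta\le e^Kw(y).$$
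The operator $f\mapsto P_uf-\pi(f)$ has norm $e^{-u}$ on $L^2(\pi)$, and norm at most $\sqrt{2r}$ on $L^2$ of counting measure. By interpolation with change of measure \cite{sw}, its norm on $L^2(\pi^{1-\eta})$ is at most $e^{-(1-\eta)u}(2r)^{\eta/2}$. As $\pi(wa^2)\le2A_t$, the pair contributes at most $e^{2K}(2A_t^2+8e^{-u}A_t)$. The expected number of pairs has density $\lambda e^{\lambda(\tau+u)}\le\lambda e^{4C}$ in $u$, and total at most $e^{4C}$. Substituting into (\ref{B}), we obtain:
$$A_{t+\tau}\le A_t\big(4e^{2C-K}+e^{3K+4C}(4A_t+16\lambda)\big).$$
Since $\lambda\le C/L$, this is at most $A_t/2$ when $r$ is large and $A_t$ is small.
\end{proof}

\begin{proposition}\label{lower}
If a sequence of models forgets at speed $h=O(\gamma)$, then $\lt\ge(c_*-o(1))h/L$.
\end{proposition}

\begin{proof}
Let $\lambda=ch/L$ with $c<c_*$. In time units of $L/h$, the Yule tree has rate $c$. Fix this rescaled tree down to depth $T$. At any point, let $H$ be the logarithm of the posterior density of the true state there, given the leaves below. We claim that, for every $\eps>0$, the probability that $H/L$ exceeds the plain value (with inputs $1$) by more than $\eps$ tends to zero.

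We argue by induction from the leaves. At every point, $H\le\log(1/\pi(X'))$, where the state $X'$ satisfies $\EE[1/\pi(X')]\le r$. This deals with the leaves and with the cap. Edges are covered by (\ref{forget}), because $\PP[H>uL]=\EE[M(f,u)]$ when $f$ is the posterior density. At a branch point with data $Y'$ and $Y''$ on its two sides, Bayes' rule gives:
$$H=H'+H''+\log\frac{\PP[Y']\,\PP[Y'']}{\PP[Y',Y'']}.$$
The fraction has mean at most $1$, so its logarithm exceeds $\eps L$ with probability at most $r^{-\eps}$. This proves the claim.

By Lemma~\ref{const}, we can choose $T$ with $\PP[V_T>\eps]\le\eps$. Averaging over the tree gives $\EE[M(f_t,2\eps)]\le\eps+o(1)$ at $t=TL/h$. Now add an initial period of length $s=2\eps L/\gamma$. It contains a split with probability at most $\lambda s=O(\eps)$. Otherwise the new posterior density is $P_sf_t$, and splitting $f_t$ according to whether it exceeds $r^{2\eps}$ gives:
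$$\|P_sf_t-1\|_1\le2M(f_t,2\eps)+e^{-\gamma s}r^\eps .$$
Thus $D_{t+s}=O(\eps)+o(1)$, and Lemma~\ref{stable} applies when $\eps$ is small enough.
\end{proof}

\section{Random lifts}\label{slift}

Let $\FF$ be the free group on $k\ge2$ generators, with identity $e$ and word length $|g|$. A {\em template} consists of a finite set $\Omega$, a positive distribution $\nu$ on it, and finitely many nonzero rates $q(\omega,\omega';g)$ satisfying
$$\nu(\omega)\,q(\omega,\omega';g)=\nu(\omega')\,q(\omega',\omega;g^{-1}).$$
We require that the chain $Z_t=(\omega_t,g_t)$ on $\Omega\times\FF$, which jumps from $(\omega,x)$ to $(\omega',xg)$ at rate $q(\omega,\omega';g)$, be irreducible. We start it with $\omega_0\sim\nu$ and $g_0=e$, and write $p_t$ for its transition probabilities.

Let $\gamma_\Omega$ be the gap of the chain $\omega_t$ (infinite if $|\Omega|=1$), and let $\gamma_\infty$ be the bottom of the $L^2$ spectrum of minus the generator of $Z$. Since $\FF$ is non-amenable, $\gamma_\infty>0$ \cite{wo}, and $p_t\le Ce^{-\gamma_\infty t}$. Kingman's subadditive theorem gives constants $h$ (the {\em entropy rate}) and $\sigma$ such that, in probability and in mean:
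\begin{equation}\label{king}
-t^{-1}\log p_t(Z_0,Z_t)\to h,\qquad|g_t|/t\to\sigma .
\end{equation}
Both are positive, by the bound on $p_t$.

Now let the generators act on $[n]=\{1,\dots,n\}$ by independent uniform permutations. The {\em random lift} is the chain on $\Omega\times[n]$ that jumps from $(\omega,i)$ to $(\omega',ig)$ at rate $q(\omega,\omega';g)$. It has $r=n|\Omega|$ states, and $\pi$ is the product of $\nu$ and the uniform law. We call $i$ the {\em location}. The permutations define a $2k$-regular graph $\cG$ on the locations, whose edges are labelled by generators.

Let $\cH$ be the space of functions with mean zero on each set $\{\omega\}\times[n]$. A finitely supported array $A(\omega,\omega';g)$ defines an operator on $\cH$, and another on $L^2(\Omega\times\FF)$. We use two published results.
\begin{itemize}
\item For each fixed array, the norm of the first operator converges in probability to the norm of the second (Bordenave and Collins \cite{bc}).
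\item Convolution by a function $\phi$ supported on $\{|g|\le N\}$ has norm at most $(N+1)^{3/2}\|\phi\|_{\ell^2}$ on $\ell^2(\FF)$ (Haagerup \cite{ha}).
\end{itemize}
Applying the first result to the generator plus a large multiple of the identity gives:
\begin{equation}\label{gap}
\gamma\to\min(\gamma_\Omega,\gamma_\infty)\quad\mbox{in probability.}
\end{equation}
In particular, the lift is irreducible with probability tending to $1$. Every subsequence of values of $n$ has a further subsequence along which, almost surely, the norms converge for all arrays. So, for statements about convergence in probability, the following lemma suffices.

\begin{lemma}\label{liftspeed}
A sequence of lifts along which all these norms converge forgets at speed $h$.
\end{lemma}

\begin{proof}
Fix $u,s,\eps$, then a small $\delta>0$, and then a large $t_0$. Call a transition of $Z$ over time $t_0$ {\em typical} if its probability is at most $e^{-(h-\delta)t_0}$ and its increment has length at most $2\sigma t_0$. By (\ref{king}), the other transitions have total probability at most $\delta/2$ from every state. This splits $P_{t_0}$ into two nonnegative kernels, both of which are contractions that preserve $\cH$. By the two results above, the typical part has norm at most $Ct_0^{3/2}e^{-(h-\delta)t_0/2}+o(1)\le e^{-(h-2\delta)t_0/2}$ on $\cH$.

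Write $P=P_{sL/h}$ as a product of $N=\lfloor sL/(ht_0)\rfloor$ copies of $P_{t_0}$ and a remaining factor, and expand the copies. Let $P'$ be the sum of the terms with at most $\delta N$ atypical factors. The rows of $P-P'$ have sum $o(1)$, and, for suitable $\delta$ and $t_0$:
$$\|P'\|_{\cH}\le2^Ne^{-(1-\delta)(h-2\delta)Nt_0/2}\le r^{-(s-\eps/2)/2}.$$
Let $f'=f\,1\{f\le r^u\}$, so that $\|f'\|_2\le r^{u/2}$. Its component orthogonal to $\cH$ depends only on $\omega$ and is bounded by $1/\min\nu$. In particular, $\pi((P-P')f')=o(1)$. Put $u'=(u-s)_++\eps$ and $B=\{Pf>r^{u'}\}$, so that $\pi(B)\le r^{-u'}$. Then:
$$\pi(1_BPf)\le M(f,u)+o(1)+\frac{\pi(B)}{\min\nu}+r^{-(s-\eps/2)/2}\,r^{u/2}\,r^{-u'/2}.$$
The last term is at most $r^{-\eps/4}$, which proves (\ref{forget}).
\end{proof}

For the matching upper bound, we need a cost for changes of location. Fix $\omega_*\in\Omega$, and let $e^{-\rho(g)}$ be the probability that $Z$ ever reaches $(\omega_*,g)$ from $(\omega_*,e)$.

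\begin{lemma}\label{green}
We have $\rho(g)=\rho(g^{-1})$ and $\rho(gg')\le\rho(g)+\rho(g')$. There is also a constant $C$ such that:
\begin{itemize}
\item[(i)] $\rho(gg')\ge\rho(g)+\rho(g')-C$ whenever $|gg'|=|g|+|g'|$;
\item[(ii)] $|g|/C-C\le\rho(g)\le C|g|$;
\item[(iii)] at most $C(x+1)e^x$ elements have $\rho(g)\le x$;
\item[(iv)] $\rho(g_t)\le(h+o(1))t$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
The function $e^{-\rho(g)}$ is a constant multiple of the expected time spent at $(\omega_*,g)$, so reversibility gives symmetry. The strong Markov property gives subadditivity, and with it the upper bound in (ii).

For (i), a path from $e$ to $gg'$ must visit one of a bounded number of states near $g$, since jumps are bounded and the Cayley graph is a tree. Each of those states communicates with $(\omega_*,g)$, in both directions, with probability bounded below.

The probability of reaching $g$ before time $\delta|g|$ is exponentially small in $|g|$ when $\delta$ is small, by a Poisson bound on the number of jumps. The expected time spent at $g$ afterwards is $O(e^{-\gamma_\infty\delta|g|})$. This completes (ii). The same bound on $p_t$ gives:
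$$\sum_{|g|\le N}e^{-\rho(g)}\le C\int_0^\infty\min\big(1,\,C(2k)^Ne^{-\gamma_\infty t}\big)\,dt=O(N+1),$$
and (iii) follows from this and (ii). Finally, $p_t(Z_0,Z_t)\le Ce^{-\rho(g_t)}$, so (\ref{king}) gives (iv).
\end{proof}

The {\em weight} of a non-backtracking path in $\cG$, or in the Cayley tree, is $\rho$ of the word that it reads. An {\em ear} of a subgraph is a path of new edges that starts in the subgraph and stops when it first meets either the subgraph or itself. Adding an ear creates one independent cycle. The next lemma says that such cycles cost almost $L$ each.

\begin{lemma}\label{ears}
Fix $C$ and $0<\kappa<1$. Let $\Theta$ be a subtree of the Cayley tree with at most $CL$ edges. Map it to $\cG$ by $g\mapsto i_0g$, where $i_0$ is an independent uniform location. With probability $1-O(L^4n^{\kappa-1})$, this map is injective, and every sequence of $b\ge1$ ears added successively to its image, with at most $CL$ edges in all, has total weight greater than $\kappa bL$.
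\end{lemma}

\begin{proof}
Reveal the permutations one edge at a time. While $O(L)$ edges are known, a new edge leads to a known vertex with probability $O(L/n)$. So injectivity fails with probability $O(L^2/n)$.

An ear is specified by one of $O(L)$ starting vertices and a reduced word, and its last edge closes with conditional probability $O(L/n)$. By Lemma~\ref{green}, there are $O(Le^x)$ words with weight in $[x-1,x)$, and $O(L)$ relevant integers $x$. The expected number of sequences of $b$ ears with weight at most $\kappa bL$ is therefore at most $(O(L^4)e^{\kappa L}/n)^b$. Now sum over $b$.
\end{proof}

\section{Reconstruction by local parsimony}

Fix a template, and take $\theta,c,R,T,J,\delta,\mu$ as in Lemma~\ref{block}. In this section we set $\lambda=c\theta^3h/L$ and measure time in units of $\theta^{-3}L/h$, so that the Yule tree has rate $c$.

Consider the tree down to depth $2R+T$. Its {\em marked} points are the root, the branch points and the points at depth $R+T$. Write $d(p,q)$ for the distance between points of this tree. Running $Z$ along the tree assigns an element $g(p)\in\FF$ to each point, and the location of $p$ is $i_0g(p)$, with $i_0$ uniform. By reversibility, $g(p)^{-1}g(q)$ has the law of an increment of $Z$ over the path from $p$ to $q$. Put $\ell=\sigma\theta^{-3}L/h$. By (\ref{king}) and Lemma~\ref{green}(iv), there is a sequence $\eps_n\to\infty$ with $\eps_n=o(L)$ such that, with probability $1-o(1)$, all marked $p,q$ satisfy:
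\begin{equation}\label{typical}
\big|\,|g(p)^{-1}g(q)|-\ell\,d(p,q)\big|\le\eps_n,\qquad\rho\big(g(p)^{-1}g(q)\big)\le\theta^{-3}L\,d(p,q)+\eps_n .
\end{equation}
Our tolerance for errors in location will be $\Delta=\sqrt{\eps_nL}$, measured by distance in $\cG$.

The {\em ends} of a subtree are its points of degree one. A {\em piece} of a tree is the closure of a component that remains when finitely many points are removed. A subtree $\cS$ is a {\em witness} for a branch point $v$ if:
\begin{itemize}
\item $v$ is its highest point, and it contains both edges below $v$;
\item it branches at some other point too, and all its ends are marked;
\item every piece of $\cS$ with $j$ ends has length at most $\theta^2(j-1)$.
\end{itemize}

Given estimated locations for the ends of a witness, we estimate the location of $v$ by weighted parsimony. Call the estimated locations {\em terminals}. Among trees in $\cG$ that contain the terminals and have no other leaves, choose one of least weight. Here the weight of a tree is found by cutting it at its terminals and branch vertices, and adding the weights of the resulting paths. Next choose ends $\alpha,\alpha'$ of $\cS$ whose most recent common ancestor is a branch point $w\ne v$, and an end $\alpha''$ on the other side of $v$. In the chosen tree, start at the median of these three terminals, and walk $\lfloor\ell\,d(v,w)\rfloor$ steps towards the terminal of $\alpha''$. The vertex reached is the estimate. If any step is impossible, the estimate is arbitrary.

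\begin{lemma}\label{steiner}
With probability $1-o(1)$, the following holds for every witness and every choice of terminals within distance $\Delta$ of the true locations: the estimate is within distance $\Delta/3$ of the location of $v$.
\end{lemma}

\begin{proof}
By bounded convergence we may fix the Yule tree, and hence one of finitely many witnesses. Condition on the elements $g(p)$, and assume (\ref{typical}). Each terminal is the image of an element within distance $\Delta$ of the corresponding $g(\alpha)$. Let $\Theta$ be the subtree of the Cayley tree spanned by these elements. There are $n^{o(1)}$ possibilities for $\Theta$. So we may assume that Lemma~\ref{ears} holds for all of them, with $\kappa=\theta^{-1/2}$ and a large constant $C$. We identify $\Theta$ with its image in $\cG$.

Distances in $\Theta$ between terminals are $\ell$ times those in $\cS$, up to $o(L)$. By the four-point condition, $\Theta$ and $\cS$ have the same unrooted shape. Each branch vertex of $\Theta$ is within $o(L)$ of the corresponding element $g(w)$. So, by (\ref{typical}) and Lemma~\ref{green}, each maximal unbranched path of $\Theta$ has weight at most $\theta^{-3}L$ times the corresponding length in $\cS$, plus $o(L)$. By Lemma~\ref{green}(i), we can match the points of each such path with those of its counterpart so that the same bound holds for all subpaths. Since $\cS$ is a witness, every piece of $\Theta$ with $j$ ends has weight at most
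\begin{equation}\label{piece}
\theta^{-1}(j-1)L+o(L).
\end{equation}

Suppose that a competing tree $\Gamma\ne\Theta$ weighs no more than $\Theta$. Then it has $O(L)$ edges. The forest $\Gamma\cap\Theta$ contains all the terminals. If it were connected, it would equal both trees, so it has $b+1$ components for some $b\ge1$. By Euler's formula, $\Gamma\cup\Theta$ has $b$ independent cycles. It has no leaves outside $\Theta$, so it is obtained from $\Theta$ by adding $b$ ears, and these weigh more than $\theta^{-1/2}bL$.

On the other hand, the components of $\Theta\setminus\Gamma$ are pieces that join the $b+1$ components of $\Gamma\cap\Theta$ into a tree. Their numbers of ends therefore satisfy $\sum(j-1)=b$, and by (\ref{piece}) they weigh at most $(\theta^{-1}+o(1))bL$ in all. Cutting $\Gamma\cup\Theta$ at its terminals and branch vertices leaves $O(b)$ paths, and each cut changes a weight by $O(1)$. Hence $\Gamma$ outweighs $\Theta$ by at least $(\theta^{-1/2}-\theta^{-1}-o(1))bL>0$, a contradiction. The chosen tree is therefore $\Theta$.

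Finally, by (\ref{typical}), the median of $g(\alpha),g(\alpha'),g(\alpha'')$ is within $O(\eps_n)$ of $g(w)$, and the prescribed walk from it ends within $O(\eps_n)$ of $g(v)$. The median and the end of the walk lie at distance of order $L$ from those three elements. So neither changes when the three elements are moved by at most $\Delta$. As $\eps_n=o(\Delta)$, the lemma follows.
\end{proof}

Lemma~\ref{steiner} prevents small errors from accumulating. We deal with the occasional large error by leaving out each input in turn.

\begin{proposition}\label{upper}
With probability tending to $1$, the random lift has $\lt\le c\theta^3h/L$.
\end{proposition}

\begin{proof}
By (\ref{gap}) and Markov's inequality, we may fix permutations for which $\gamma$ is bounded below and the conclusion of Lemma~\ref{steiner} fails with conditional probability $o(1)$. Grow the Yule tree to a depth that is a multiple of $R+T$, and cut it into blocks.

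The root $p$ of each block sends a {\em message} upwards. This consists of a grid value, a set of anchors at most $R$ below $p$, and an estimated location for each anchor. The value never exceeds the result at $p$ of the $\theta$-recursion with $\theta$ imposed at these anchors and all other inputs $0$. A message is {\em correct} if all its estimates are within distance $\Delta$ of the truth. The {\em empty} message has value $0$ and no anchors. A leaf sends the value $1$, with itself as anchor and its observed location as estimate.

A block computes $\Psi$ and its anchors from the values of its input messages, as in Section~\ref{srec}. Fix one of these anchors $v$, and an input $i$. Run the $\theta$-recursion with $\theta$ imposed only at the anchors of the input messages other than $i$. It dominates $V^{(i)}$, and hence also $W$ and $U$. So the two values arriving at $v$ sum to more than $\theta$, and both are positive. Let $\cS$ be obtained by following, from $v$, all edges that deliver a positive value, stopping at the first imposed anchors.

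We check that $\cS$ is a witness. Its ends are more than $T>\theta^2$ below $v$, and a positive value cannot travel that far without help, so $\cS$ branches again. Consider a piece with $j$ ends and length $s$. The value that it delivers to its highest point, before capping, is at most the sum of the values at its lower ends minus $s/\theta$. If the highest point is an end, this gives $0\le\theta(j-1)-s/\theta$. Otherwise the highest point is $v$, and $\theta\le\theta j-s/\theta$. In both cases $s\le\theta^2(j-1)$.

Let $\hat v_i$ be the parsimony estimate obtained from this witness. Suppose that, for every anchor $v$, the estimates $\hat v_i$ are all within $2\Delta/3$ of one another. Then the block sends $\Psi$, its anchors and the estimates $\hat v_1$. Otherwise it sends the empty message.

Assume that the conclusion of Lemma~\ref{steiner} holds below the root of the block. (For the lowest blocks, imagine the process continued beyond the leaves.) If all input messages are correct, the block sends a correct message with value $\Psi$. If only message $i$ is incorrect, then each $\hat v_i$ is within $\Delta/3$ of the truth, so the message sent is again correct, though possibly empty.

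At the $j$th level above the leaves, let $b_j$ be the probability that a message is incorrect, and let $\mu_j$ be the law of its value. Record, for each of the $N$ inputs of a block, its value and whether it is correct. Given the block's tree and the states at the upper ends of its pendant edges, these records are independent. A pendant edge lasts for an unscaled time $s$ of order $L$. By the spectral gap, the conditional law of its record differs from the unconditional law by $O(Je^{-\gamma s})$ on average. After averaging over the block's tree, the records are therefore within $o(1)$ of independent in total variation, uniformly in $j$. So, for some $\xi_n\to0$ not depending on $j$:
\begin{align*}
b_{j+1}&\le\xi_n+\EE[N^2]\,b_j^2,\\
\mu_{j+1}[u,1]&\ge\PP_{\mu_j}[\Psi\ge u]-\xi_n-\EE[N]\,b_j,
\end{align*}
where $\PP_{\mu_j}$ refers to independent inputs from $\mu_j$. Initially $b_0=0$, and $\mu_0$ is concentrated at $1$. For large $n$, induction and Lemma~\ref{block} show that $b_j\le2\xi_n$ and that $\mu_j$ dominates $\mu$, for every $j$.

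Thus, however deep the tree is, with probability at least $\mu(0,1]-2\xi_n$ we locate some branch point above depth $R$ to within $\Delta$. Suppose that $D_t\to0$. Then, given the tree down to depth $R$, the data below each lineage at that depth become independent of its state as $t\to\infty$. The whole data set then becomes independent of the locations above depth $R$. Each location is uniform, so the limiting probability of success is at most $e^{cR}(2k)^{\Delta+1}/n=o(1)$. This is a contradiction for large $n$.
\end{proof}

\section{Extremal models and the main results}

Lemma~\ref{speed} says that every model forgets at speed $4\gamma$. It remains to find templates whose entropy rate is hardly larger than this.

\begin{lemma}\label{hyp}
For every $\eps>0$ there is a template with $h\le1+\eps$ and $\min(\gamma_\Omega,\gamma_\infty)\ge\frac14-\eps$.
\end{lemma}

\begin{proof}
Realize the free group on two generators as the level $2$ principal congruence subgroup of ${\rm PSL}_2({\mathbb Z})$, acting on the hyperbolic plane ${\mathbb H}$. Take an ideal quadrilateral $\mathcal D$ as fundamental domain. Fix $o\in\mathcal D$, and let $N(g)$ be the hyperbolic distance from $o$ to $go$. We use the following standard facts.
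\begin{itemize}
\item The spectrum of the Laplacian lies in $[\frac14,\infty)$, both on $L^2({\mathbb H})$ and on the functions of mean zero on $\FF\backslash{\mathbb H}$ (see \cite{hu} for the latter).
\item The Brownian motion generated by the Laplacian travels an expected distance $(1+o(1))t$ in time $t$.
\item The distance from $o$ is integrable over $\mathcal D$, and $\sum_ge^{-sN(g)}<\infty$ for all $s>1$.
\end{itemize}

Choose $\delta>0$ with $\gamma':=(1-e^{-\delta/4})/\delta>\frac14-\eps$. Consider the process on ${\mathbb H}$ that jumps at rate $1/\delta$ according to the heat kernel $k_\delta$. Both spectral bounds hold for it, with $\gamma'$ in place of $\frac14$. Write the points of ${\mathbb H}$ as $xy$, with $x\in\FF$ and $y\in\mathcal D$. A jump from $(y,x)$ to $(y',xg)$ then has density $k_\delta(y,gy')$. Start with $y$ uniform in $\mathcal D$, and let $g_{(j)}$ be the product of the first $j$ increments. By the triangle inequality and the last two facts, we can fix $j$ such that
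\begin{equation}\label{drift}
\EE[N(g_{(j)})]<(1+\eps)j\delta .
\end{equation}

Let $\Omega$ be a finite partition of $\mathcal D$ into cells of positive area, and let $\nu$ be normalized area. For each $g$, average $k_\delta(y,gy')$ over pairs of cells. This gives a reversible chain on $\Omega\times\FF$, whose Dirichlet form is the old one restricted to functions that are constant on cells. Hence $\gamma_\Omega,\gamma_\infty\ge\gamma'$. To obtain a template, suppress the jumps with $|g|>K$, treating them as jumps that stay in place. The generator changes by an operator whose norm tends to zero as $K\to\infty$. So both gaps exceed $\frac14-\eps$ for large $K$. The chain is irreducible because $k_\delta>0$.

Along a refining sequence of partitions that generates the Borel sets, the averaged kernels converge in $L^1$. All these chains preserve area on $\mathcal D$. Therefore the joint law of the first $j$ increments converges in total variation to the original one as the partition is refined and $K\to\infty$. Averaging does not change the law of a single increment, under which $N$ is integrable, and suppression only replaces some increments by $e$. As $N$ is subadditive, $N(g_{(j)})$ is uniformly integrable. So (\ref{drift}) holds for a suitable template.

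For that template, stationarity and subadditivity give $\limsup_t\EE[N(g_t)]/t\le1+\eps$. By Gibbs' inequality, for every $s>1$ the entropy of $Z_t$ given $Z_0$ is at most
$$\log|\Omega|+s\,\EE[N(g_t)]+\log\sum_ge^{-sN(g)} .$$
Divide by $t$, let $t\to\infty$, and then let $s\downarrow1$. This gives $h\le1+\eps$.
\end{proof}

We can now assemble the two main results. Recall that $c_*$ is defined by (\ref{cstar}).

\begin{theorem}\label{thmlift}
Fix a template with entropy rate $h$, and let a character evolve on a Yule tree according to its random lift, which has $r=n|\Omega|$ states. Then, in probability as $n\to\infty$:
$$\frac{\lt\,\log r}{h}\to c_*,\qquad\mbox{while}\qquad\lc\to2\min(\gamma_\Omega,\gamma_\infty)>0 .$$
\end{theorem}

\begin{proof}
The second limit follows from Proposition~\ref{count} and (\ref{gap}). Lemma~\ref{liftspeed} and Proposition~\ref{lower} give the lower bound in the first. For the upper bound, use Proposition~\ref{upper}, letting $\theta\downarrow1$ and letting $c\downarrow c_*$ through continuity points of the monotone function $v$.
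\end{proof}

The example in the introduction is simple random walk on $\FF$, with $|\Omega|=1$ and $d=2k$. There $h=\frac{d-2}{d}\log(d-1)$ and $\gamma_\infty=1-2\sqrt{d-1}/d$.

\begin{theorem}\label{thmmain}
Let $G_r$ be the supremum of $\lc/\lt$ over all irreducible, reversible, continuous-time models with at most $r$ states. Then, as $r\to\infty$:
$$G_r=(1+o(1))\,\frac{\log r}{2c_*}.$$
Equivalently, every such model with spectral gap $\gamma$ satisfies
$$(4c_*-o(1))\,\frac{\gamma}{\log r}\le\lt\le\lc=2\gamma,$$
where the $o(1)$ term depends only on $r$, and the constant $4c_*$ cannot be increased.
\end{theorem}

\begin{proof}
Proposition~\ref{count} gives $\lc=2\gamma$, and $\lt\le\lc$ because the counts are a function of $Y_t$. Lemma~\ref{speed} and Proposition~\ref{lower} give the lower bound on $\lt$ along every sequence of models, and hence uniformly.

Conversely, apply Theorem~\ref{thmlift} to the template of Lemma~\ref{hyp}, with $n=\lfloor r/|\Omega|\rfloor$. It gives models with at most $r$ states for which
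$$\frac{\lc}{\lt}\ge\Big(\frac{1-4\eps}{1+\eps}-o(1)\Big)\frac{\log r}{2c_*}.$$
Since $\eps>0$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
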